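# Additive functionals determine the convergence rate of the conditional backward sampling particle filter under bounded density ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional backward sampling particle filter (CBPF) is known to mix in $O(\log T)$ iterations over a time horizon $T$, provided that the model is strongly mixing and there are enough particles. We determine how many particles a given model needs, with no mixing or forgetting assumption. We assume that the state space is non-atomic, that the smoothing marginals are within a constant factor of the predictors, and that the transition densities are at most a constant multiple of the predictors. With $N_t$ particles at time $t$, let $\kappa$ be the supremum of $\operatorname{var}(\sum_t f_t(X_t))/\sum_tN_t\|f_t\|_\infty^2$ under the smoothing distribution. We prove that the $L^2$ convergence rate of the CBPF is of exact order $\min\{1,\kappa\}$. Consequently, its best cost per relaxation time is of order $V$, the largest variance of an additive functional with terms bounded by one. A self-tuning CBPF, given only the constant in the assumption, estimates bounded path functionals to accuracy $\delta$ at cost $O(V(\log T+\delta^{-2}))$. Conversely, for small $\delta$, every such model has bounded perturbations, on an enlarged state space, for which any algorithm needs order $V\delta^{-2}$ evaluations.

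## 1. Introduction

The conditional particle filter of Andrieu et al. (2010) is a Markov transition on the latent paths of a hidden Markov model. Its general guarantees require a number of particles proportional to the horizon $T$, so that one update costs order $T^2$ (Andrieu et al., 2018; Lindsten et al., 2015). Adding backward sampling (Whiteley, 2010) gives the conditional backward sampling particle filter (CBPF). Under strong mixing, and with a large but fixed number of particles, Lee et al. (2020) bounded its mixing time by $O(T)$, and Karjalainen et al. (2023) improved this to $O(\log T)$. Blocked and Metropolised variants are studied by Singh et al. (2017) and Corenflos (2026).

These bounds are sufficient conditions, and they do not identify the feature of a model that sets the number of particles. The threshold obtained by following the constants of Karjalainen et al. (2023) is exponential in a power of the ratio between the largest and smallest transition density. It is infinite if a transition density vanishes somewhere. Nor do the bounds say whether another algorithm could do better on the same model. Golowich et al. (2026) study particle filters under a two-sided bound related to ours. They obtain a sampler of nearly quadratic cost, and a lower bound of order $\log T/\log\log T$ particles for myopic filters.

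We address both questions model by model, under bounds on density ratios that allow arbitrarily slow forgetting, or none.

There is a simple obstruction to fast mixing. Summing a test function over the particles gives a noisy measurement of an additive functional of the reference path. If the noise is smaller than the posterior spread of that functional, then one update can hardly change it. Our main result, Theorem 1, is that this is the only obstruction: when the noise dominates for all additive functionals, every function of the path mixes quickly. It follows that a single number $V$ describes the cost of a well-tuned CBPF. The tuning can be learnt at no additional order of cost (Theorem 7). For high-accuracy estimation, no algorithm improves on this cost by more than a constant factor, in a local minimax sense (Theorem 8).

The main tool is a comparison of one CBPF update with an erasure channel, which discloses a sparse random collection of segments of the path. We use the information-theoretic method of Evans and Schulman (1999) and Polyanskiy and Wu (2017), and we extend a one-step Hellinger estimate of Karjalainen et al. (2023). The role of additive functionals resembles that of spectral independence for Glauber dynamics (Anari et al., 2020).

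Section 2 states the main result, Section 3 presents the erasure comparison, and Section 4 treats tuning and optimality. The appendices contain the technical proofs.

## 2. Conditional backward sampling particle filter

Let $\mathsf X$ be a standard Borel space with a non-atomic $\sigma$-finite dominating measure. A discrete model takes this form when an independent uniform coordinate is appended. For $T\ge2$, an initial density $M_1$, transition densities $M_t$ and potentials $G_t>0$, the smoothing distribution is
$$
\pi(x_{1:T})\propto M_1(x_1)\prod_{t=1}^TG_t(x_t)M_{t+1}(x_t,x_{t+1}),\qquad M_{T+1}\equiv1 .
$$
Its marginals are $\pi_t$. The predictors are $\eta_1=M_1$ and $\eta_{t+1}(y)\propto\int\eta_t(x)G_t(x)M_{t+1}(x,y)\,dx$. All normalising constants are assumed finite, and we use the same symbol for a density and its measure.

An *allocation* is a vector $\mathbf N=(N_1,\dots,N_T)$ of positive integers, with total $|\mathbf N|=\sum_tN_t$. It is *regular* if $N_{t+1}\le2N_t$ for all $t$.

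> **Algorithm 1.** CBPF with a reference path $x$ such that $\pi(x)>0$.
>
> 1. For $t=1,\dots,T$, set $X_t^0=x_t$ and draw $X_t^1,\dots,X_t^{N_t}$ independently from $\zeta_t$, where $\zeta_1=M_1$ and
> $$\zeta_{t+1}=\frac{\sum_{i=0}^{N_t}G_t(X_t^i)M_{t+1}(X_t^i,\cdot)}{\sum_{i=0}^{N_t}G_t(X_t^i)}.$$
> 2. For $t=T,\dots,1$, choose $X'_t$ among $X_t^{0:N_t}$ with probabilities proportional to $G_t(X_t^i)M_{t+1}(X_t^i,X'_{t+1})$. Output $X'_{1:T}$.

We measure cost by counting draws from $M_t$ and evaluations of $M_t$ and $G_t$. One update costs $O(|\mathbf N|)$.

Let $P$ be the transition kernel of Algorithm 1. It is $\pi$-reversible and positive (Lemma 3). Its *rate* $\rho$ is its norm on the centred functions in $L^2(\pi)$, and its *relaxation time* is $1/(1-\rho)$. The mixing time $t_{\rm mix}(\delta)$ is the least $n$ such that $\|P^n(x,\cdot)-\pi\|_{\rm TV}\le\delta$ for all $x$ with $\pi(x)>0$. We write $D(\cdot\|\cdot)$ for relative entropy.

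**Assumption (A).** There is $\alpha\ge2$ such that, for all $x,y\in\mathsf X$,
$$
\alpha^{-1}\eta_t(x)\le\pi_t(x)\le\alpha\,\eta_t(x)\quad(1\le t\le T),\qquad M_t(x,y)\le\alpha\,\eta_t(y)\quad(2\le t\le T).
$$

The upper bound on $\pi_t/\eta_t$ is of the kind used by Andrieu et al. (2018). The transition densities may vanish, and the latent chain may be reducible.

Throughout, $c_0$ denotes an absolute constant, and $C$ a constant bounded by a fixed power of $\alpha$. Their values may change between occurrences. Define
$$
\kappa=\sup_{f_1,\dots,f_T}\frac{\operatorname{var}_\pi\big(\sum_tf_t(X_t)\big)}{\sum_tN_t\|f_t\|_\infty^2},
\qquad
V=\sup_{\|f_t\|_\infty\le1}\operatorname{var}_\pi\Big(\sum_tf_t(X_t)\Big).
$$
Each $\pi_t$ admits a centred function with values $\pm1$. Using one such function gives $\kappa\ge1/\min_tN_t$. Adding them with random signs gives $V\ge T$. Clearly $V\le T^2$.

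**Theorem 1.** *Under (A) there is a constant $C_*$, bounded by a fixed power of $\alpha$, such that the following hold.*

*(i) For every allocation,*
$$
\frac{\kappa}{1+\kappa}\le\rho\le C_*\kappa .
$$
*The lower bound does not require (A).*

*(ii) For every regular allocation and every law $\nu\ll\pi$, we have $D(\nu P\|\pi)\le C_*\kappa\,D(\nu\|\pi)$.*

*(iii) If the allocation is regular and $C_*\kappa\le1/4$, then $t_{\rm mix}(\delta)\le c_0\log(|\mathbf N|/\delta)$ for all $\delta\in(0,1/2]$.*

For a constant allocation $N_t=N$ we have $\kappa=\chi/N$, where
$$
\chi=\sup_{f_1,\dots,f_T}\frac{\operatorname{var}_\pi(\sum_tf_t(X_t))}{\sum_t\|f_t\|_\infty^2}\in[1,T]
$$
acts as an integrated autocorrelation time of the latent path under $\pi$. Thus order $\chi$ particles are necessary and sufficient for $\rho\le1/4$. Optimising over allocations gives the following.

**Corollary 2.** *Every allocation satisfies $|\mathbf N|/(1-\rho)\ge V$. Under (A), there is an allocation with $|\mathbf N|\le CV$, $\rho\le1/4$ and $t_{\rm mix}(\delta)\le C\log(T/\delta)$ for all $\delta\in(0,1/2]$.*

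**Example.** Let $\mathsf X=\{-1,1\}\times[0,1]$, with a uniform initial state. At step $t$ the sign flips with probability $p_t\in[0,1/2]$, and the second coordinate is redrawn uniformly. Let $G_t$ take values in $[1/2,2]$ and have the same integral for both signs. Then (A) holds with $\alpha=4$, whatever the $p_t$.

If $p_t=p$, then $\chi\asymp\min\{T,1/p\}$ and $V\asymp T\chi$. If instead $p_t=0$ on a stretch of length $\ell$ and $p_t=1/2$ elsewhere, then $V\asymp T+\ell^2$, whereas every constant allocation costs at least order $T\ell$ per relaxation time.

The strong mixing condition of Karjalainen et al. (2023) is $0<\underline M\le M_t\le\overline M$ and $0<\underline G\le G_t\le\overline G$. It implies (A) with $\alpha=2\overline M\,\overline G/(\underline M\,\underline G)$. It also implies $\chi\le2\overline M/\underline M$, because the transitions of $\pi$ have Doeblin constant $\underline M/\overline M$. In this special case, Theorem 1 gives a particle threshold polynomial in the mixing constants. It also gives $\rho\asymp1/N$, in place of their $O(N^{-1/2}\log^2N)$.

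We end this section by proving the lower bound. Let $Z_t$ be the *unordered* collection $X_t^{0:N_t}$. The next lemma is the usual data augmentation property (Andrieu et al., 2010; Chopin and Singh, 2015).

**Lemma 3.** *Let the reference be $X\sim\pi$. Given $Z_{1:T}$, the paths $X$ and $X'$ are independent and identically distributed. Given $Z_{1:t-1}$, the density of $X_{t:T}$ is proportional to $\zeta_t(x_t)\prod_{u\ge t}G_u(x_u)M_{u+1}(x_u,x_{u+1})$.*

*Proof.* Place the reference at uniformly random positions $j_t$. The joint density of positions and particles is proportional to $\pi(x_1^{j_1},\dots,x_T^{j_T})\prod_t\prod_{i\ne j_t}\zeta_t(x_t^i)$. With $\zeta_{T+1}\equiv1$, its dependence on the positions is through
$$
\prod_{t=1}^T\frac{G_t(x_t^{j_t})M_{t+1}(x_t^{j_t},x_{t+1}^{j_{t+1}})}{\zeta_{t+1}(x_{t+1}^{j_{t+1}})},
$$
which is proportional to the law of the backward pass. For the second claim, generate particles only up to time $t-1$, and sum over $j_1,\dots,j_{t-1}$ in that order. ∎

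Hence $P$ is reversible and positive, and
$$
\rho=\sup_f\frac{\operatorname{var}(\mathbb E[f(X)\mid Z_{1:T}])}{\operatorname{var}_\pi(f)}.\tag{1}
$$

*Proof of the lower bound in Theorem 1(i).* Let $F=\sum_tf_t(X_t)$ and $n=\sum_tN_t\|f_t\|_\infty^2$. The statistic
$$
\hat F=\sum_t\Big[\sum_{i=0}^{N_t}f_t(X_t^i)-N_t\zeta_t(f_t)\Big]
$$
is a function of $Z_{1:T}$. Given $X$, the error $\hat F-F$ is a sum of martingale differences with total variance at most $n$. By (1),
$$
\operatorname{var}(F)^2=\operatorname{cov}(\mathbb E[F\mid Z_{1:T}],\hat F)^2\le\rho\operatorname{var}(F)\,(\operatorname{var}(F)+n).
$$
Rearrange and take the supremum. ∎

## 3. Erasure comparison for CBPF transitions

From now on (A) is in force. Append a time $T+1$ with a one-point state space. For $s<t$, let $\psi_{s,t}$ be the density of $(X_s,X_t)$ under $\pi$ with respect to $\pi_s\otimes\pi_t$, in the version specified in Appendix A. Put
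$$
\Delta(s,t)=\sup_{x,y}|\psi_{s,t}(x,y)-1|,\qquad\gamma=\frac1{20\alpha}.
$$
Set $t_0=1$ and $t_k=\min\{t>t_{k-1}:\Delta(t_{k-1},t)\le\gamma\}$. Since $\Delta(s,T+1)=0$, this sequence ends at some $t_K=T+1$. We call $I_k=[t_{k-1},t_k)$ the $k$th *memory block*, and write
$$
\ell_k=|I_k|,\qquad\varepsilon=\max_k\sum_{t\in I_k}\frac1{N_t}.
$$
All intervals are sets of integers. A model that never forgets has a single block. The blocks serve only in the analysis, and the next lemma, proved in Appendix A, relates them to variances.

**Lemma 4.** *We have $\varepsilon\le C\kappa$ and $\sum_k\ell_k^2\le CV$. Conversely, for $F=\sum_tf_t(X_t)$,*
$$
\|F-\pi(F)\|_{L^4(\pi)}^2\le c_0\sum_k\Big(\sum_{t\in I_k}\|f_t\|_\infty\Big)^2.
$$
*In particular, $\kappa\le c_0\varepsilon$ and $V\le c_0\sum_k\ell_k^2$.*

Define the windows $W_k=[t_{k-2},t_{k+1}]$ for $1\le k\le K$, with $t_{-1}=1$ and $t_{K+1}=T+1$. Let $\mathcal H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$ be the squared Hellinger distance. Our main technical result says that the CBPF sees its reference only through one weak observation per window.

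**Theorem 5.** *Under (A), for a regular allocation, there are random variables $O_1,\dots,O_K$ generated from the reference $x$ such that:*

*(i) the output of Algorithm 1 can be simulated from $O_{1:K}$ without access to $x$;*

*(ii) given $O_{1:k-1}=o$, the law of $O_k$ is $Q_k(o,x_{W_k};\cdot)$, for a kernel satisfying*
$$
\sup_{o,w,\tilde w}\mathcal H^2\big(Q_k(o,w;\cdot),Q_k(o,\tilde w;\cdot)\big)\le C\varepsilon .
$$

The proof is in Appendix B. The difficulty is that, without a lower bound on $M_t$, the particles occasionally lose a whole region of the state space, and then the reference has a large influence. We let $O_k$ disclose the reference on $W_k$ whenever such a failure occurs. Failures are rare for every reference, and the particles recover within one block with high probability.

**Corollary 6.** *In the setting of Theorem 5, let $p=\min\{1,4C\varepsilon\}$. Let $S$ be the union of windows selected independently with probability $p$. Then*
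$$
D(\nu P\|\pi)\le\mathbb E\,D(\nu_S\|\pi_S)\le12p\,D(\nu\|\pi),
$$
*where $\nu_S$ and $\pi_S$ are the marginals on the coordinates in $S$.*

*Proof.* For a variable $A$ generated from the reference $X$, write $D(A)$ for the relative entropy between its laws under $X\sim\nu$ and $X\sim\pi$. Write $D(A\mid B)$ for the conditional version.

Let $E_k$ equal $X_{W_k}$ if window $k$ is selected, and a blank symbol otherwise. Put $H_k=(O_{1:k-1},E_{k+1:K})$. Theorem 5(ii) and Lemma 10 in Appendix C give
$$
D(O_k\mid H_k)\le p\,D(X_{W_k}\mid H_k)=D(E_k\mid H_k).
$$
By the chain rule, $D(O_{1:k},E_{k+1:K})\le D(O_{1:k-1},E_{k:K})$. Iterating, and using Theorem 5(i),
$$
D(\nu P\|\pi)\le D(O_{1:K})\le D(E_{1:K})=\mathbb E\,D(\nu_S\|\pi_S).
$$
The remaining inequality is Lemma 11. ∎

*Proof of Theorem 1.* Part (ii) follows from Corollary 6 and $\varepsilon\le C\kappa$. The upper bound in (i) follows from the bound $\rho\le C\varepsilon$ of Appendix D.1. Part (iii) is deduced from (ii) in Appendix D.2. ∎

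*Proof of Corollary 2.* We have $1/(1-\rho)\ge1+\kappa\ge V/|\mathbf N|$. For the second claim, let $N_t^0=L\ell_k$ for $t\in I_k$, and set
$$
N_t=\max_{u\ge t}\lceil2^{t-u}N_u^0\rceil .\tag{2}
$$
This allocation is regular, with $N_t\ge N_t^0$ and $|\mathbf N|\le3\sum_tN_t^0$. By Lemma 4, $\kappa\le c_0/L$ and $|\mathbf N|\le CLV$. Take $L=\lceil4c_0C_*\rceil$, and recall that $V\le T^2$. ∎

## 4. Self-tuning and optimality

The allocation in Corollary 2 depends on the unknown memory blocks. They can be located by testing how soon two independent particle filters have nearly equal predictive distributions.

Below, a *filter* is step 1 of Algorithm 1 without the reference particle. Let $p_0=\gamma/(64\alpha^{14})$, let $L_0$ be a sufficiently large integer polynomial in $\alpha$, and put $n_0=\lceil L_0\log T\rceil$.

> **Algorithm 2.** Pilot run.
>
> Draw a path $x^0$ from the Markov chain $(M_t)$, and set $s_{-1}=s_0=1$. For $j=0,1,\dots$, while $s_j\le T$:
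>
> 1. If $s_j+4\le T$, draw $n_0$ pairs $(x,x')$ of states at time $s_j+1$. Each state is one particle of its own independent filter. That filter has $L_0(s_j-s_{j-1}+1)$ particles, and starts at time $s=s_{j-1}$ from $M_s(x^0_{s-1},\cdot)$, or from $M_1$ if $s=1$.
> 2. For $L=4,8,16,\dots$, until $s_{j+1}$ is set:
>    - If $s_j+L>T$, set $s_{j+1}=T+1$.
>    - Otherwise, for each pair, run two filters with $L_0L$ particles from $M_{s_j+2}(x,\cdot)$ and $M_{s_j+2}(x',\cdot)$. Let $\zeta,\zeta'$ be their predictive laws at time $s_j+L-1$. Draw $y\sim\zeta$, and record a mismatch with probability $(1-\zeta'(y)/\zeta(y))_+$. If there are fewer than $n_0p_0/2$ mismatches in total, set $s_{j+1}=s_j+L$.
>
> Return the allocation (2), with $N_t^0=L_0(s_{j+1}-s_j)$ for $t\in[s_j,s_{j+1})$.

The *self-tuning CBPF* iterates Algorithm 1 from $x^0$ with this allocation. It discards $\lceil c_0\log(20|\mathbf N|)\rceil$ iterates, and averages $f$ over the next $\lceil20\delta^{-2}\rceil$. Apart from access to $M_t$ and $G_t$, its only information about the model is $\alpha$.

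**Theorem 7.** *Assume (A), and let $|f|\le1$ and $\delta\in(0,1)$. With probability at least $3/4$, the self-tuning CBPF returns $\pi(f)$ to within $\delta$ at a total cost of at most*
$$
CV(\log T+\delta^{-2}).
$$

A lower bound for all algorithms must involve more than one model, since an algorithm could store the answer for a single one. We use perturbations of the given model at a finer scale. A *refinement* appends to each state a label $i\in\{1,\dots,m\}$, drawn independently and uniformly at each time. It also multiplies $G_t(x)$ by a factor $\xi_t(x,i)\in[1/2,3/2]$. Refinements describe potentials that are evaluated with bounded relative noise.

**Theorem 8.** *Fix any model satisfying (A), and let $0<\delta\le1/C$. There are an indicator function $f$ and a finite family of refinements of this model with the following properties.*

*(i) Each member satisfies (A) with constant $100\alpha^2$, and its value of $V$ is at most $C$ times that of the original model.*

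*(ii) Suppose that, on each member, a randomised algorithm has probability at least $3/4$ of returning the smoothing expectation of $f$ to within $\delta$ after at most $n$ evaluations of the potentials. Then*
$$
n\ge C^{-1}V\delta^{-2}.
$$

The algorithm in (ii) may know the original model completely, and may perform unlimited computation. By (i) and Theorem 7, the self-tuning CBPF run with constant $100\alpha^2$ attains the lower bound on this family, up to a factor $C$, whenever $\delta^{-2}\ge\log T$. Both theorems are proved in Appendix E.

## 5. Discussion

The relation $V\asymp\sum_k\ell_k^2$ explains the benefit of backward sampling. The CBPF pays the quadratic cost of the conditional particle filter separately on each memory block. It does so without blocked updates, and Theorem 8 shows that this cost belongs to the smoothing problem itself.

Several restrictions remain. Assumption (A) excludes the usual linear-Gaussian models on $\mathbb R^d$, and $\alpha$ typically grows exponentially with the state dimension. We have not optimised the powers of $\alpha$, so the constants in Algorithm 2 are not practical recommendations. For large $\kappa$ we prove only the lower bound $1+\kappa$ on the relaxation time. Finally, a logarithmic mixing time is necessary for the CBPF with fixed $N$ (Karjalainen et al., 2023), but we do not claim that every algorithm must pay the term $V\log T$.

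## Appendix A. Properties of the smoothing distribution

Rescale the potentials so that $\eta_t(G_t)=1$. Restrict the state at time $t$ to $\{\eta_t>0\}$, which by (A) contains all references and, almost surely, all particles. Put $h_t=\pi_t/\eta_t$ and
$$
q_{t,t+1}(x,y)=\frac{G_t(x)M_{t+1}(x,y)}{\eta_{t+1}(y)},\qquad
q_{s,u}(x,y)=\int q_{s,t}(x,z)q_{t,u}(z,y)\,\eta_t(dz).
$$
Then $\pi$ has density $\prod_{t=1}^Tq_{t,t+1}(x_t,x_{t+1})$ with respect to $\bigotimes_t\eta_t$. Moreover $h_s=q_{s,T+1}$, and we take $\psi_{s,t}(x,y)=q_{s,t}(x,y)/h_s(x)$.

The $\psi_{s,t}$ compose by integration against $\pi_t$, and integrate to one in each argument. Using also $h_t=G_t\,M_{t+1}h_{t+1}$, we get
$$
\alpha^{-2}\le G_t\le\alpha^2,\qquad\psi_{s,t}\le\alpha^2,\qquad q_{s,t}\le\alpha^3.\tag{3}
$$
The same properties show that $\Delta(s,t)$ does not increase when $[s,t]$ is enlarged. Since $\psi_{s,u}-1=\int(\psi_{s,t}-1)(\psi_{t,u}-1)\,d\pi_t$,
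$$
\Delta(s,u)\le\Delta(s,t)\Delta(t,u).\tag{4}
$$

*Proof of Lemma 4.* Suppose $\ell_k\ge3$, and put $s=t_{k-1}$ and $t=t_k-1$. By the minimality of $t_k$, there are $x,y$ with $|\psi_{s,t}(x,y)-1|>\gamma$. For $s<u<t$ let $g_u=\alpha^{-2}\psi_{s,u}(x,\cdot)$, which takes values in $[0,1]$. The Markov property gives
$$
\operatorname{cov}_\pi\big(g_u(X_u),\psi_{t-1,t}(X_{t-1},y)\big)=\alpha^{-2}(\psi_{s,t}(x,y)-1).
$$
The second variable has variance at most $\alpha^2$. Hence, for $a_u\ge0$,
$$
\operatorname{var}_\pi\Big(\sum_{s<u<t}a_ug_u(X_u)\Big)\ge\gamma^2\alpha^{-6}\Big(\sum_{s<u<t}a_u\Big)^2.
$$
Taking $a_u=1/N_u$ gives $\sum_{s<u<t}1/N_u\le\alpha^6\gamma^{-2}\kappa$. Every block has at most two further times, each contributing at most $\kappa$, so $\varepsilon\le C\kappa$.

Taking $a_u=1$, and adding the blocks with independent random signs, gives $V\ge\gamma^2\alpha^{-6}\sum_k(\ell_k-2)_+^2$. Since $V\ge T$, we obtain $\sum_k\ell_k^2\le CV$.

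For the converse, let $F_j=\sum_{t\in I_j}f_t(X_t)$ and $w_j=\sum_{t\in I_j}\|f_t\|_\infty$, with $w_0=0$. By (4),
$$
|\mathbb E[F_j\mid X_{1:t_k}]-\pi(F_j)|\le\gamma^{j-k-1}w_j\qquad(j\ge k+2).
$$
The martingale differences of $F$ along $(X_{1:t_k})_{k=0}^K$ are therefore bounded by $2\sum_{j\ge k}\gamma^{(j-k-1)_+}w_j$. By Young's convolution inequality, the squares of these bounds sum to at most $36\sum_jw_j^2$. The Azuma–Hoeffding inequality gives the $L^4$ bound. Finally, $w_k^2\le\varepsilon\sum_{t\in I_k}N_t\|f_t\|_\infty^2$ by Cauchy–Schwarz, so $\kappa\le c_0\varepsilon$. ∎

## Appendix B. The forward process

### B.1. Stability over one block

For a function of the state at time $t$, let $\|\cdot\|$ be the $L^2(\pi_t)$ norm. For $s<t$ define
$$
B_{s,t}u(y)=\int u(x)q_{s,t}(x,y)\,\eta_s(dx)=\mathbb E_\pi[u(X_s)\mid X_t=y],
$$
and let $B_{s,s}$ be the identity. Jensen's inequality, Cauchy–Schwarz and (3) give, for $s<t$,
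$$
\|B_{s,t}u\|\le\|u\|,\qquad\|B_{s,t}u\|_\infty\le\alpha\|u\|.\tag{5}
$$

Let $z_t=\zeta_t/\eta_t$. Then $z_t\le\alpha$ and $\pi_t(z_t)\ge1/\alpha$. Fix a starting time $s$, and for $t\ge s$ define
$$
A_s=\frac1{\pi_s(z_s)},\qquad A_{t+1}=\frac{A_t}{N_t}\sum_{i=0}^{N_t}G_t(X_t^i),
$$
$$
u_t=A_tz_t,\qquad v_t=B_{s,t}u_s,\qquad e_t=u_t-v_t .
$$
Then $\pi_t(v_t)=1$, and $|v_t-1|\le\Delta(s,t)$ for $t>s$. Also
$$
A_t=\pi_t(u_t)/\pi_t(z_t)\le\alpha(1+\|e_t\|).\tag{6}
$$
Put $a=1/(4\alpha)$. From (5) and (6), for $s\le t<t'$,
$$
\|e_t\|\le\gamma\ \text{ and }\ \inf v_{t'}\ge\tfrac34\quad\Longrightarrow\quad
\inf B_{t,t'}z_t\ge\frac{3/4-\alpha\gamma}{\alpha(1+\gamma)}\ge2a .\tag{7}
$$

**Lemma 9.** *For any reference, any particles before time $s$, and any $\beta\in(0,1]$,*
$$
\mathbb P\Big(\max_{s\le t\le s'}\|e_t\|>\beta\Big)\le\frac{12\alpha^8}{\beta^2}\sum_{t=s}^{s'-1}\frac1{N_t}.
$$
*This bound and (7) also hold for a filter without a reference particle.*

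*Proof.* We have $u_{t+1}=A_tN_t^{-1}\sum_{i=0}^{N_t}q_{t,t+1}(X_t^i,\cdot)$. Hence, given the particles before time $t$,
$$
e_{t+1}=B_{t,t+1}e_t+A_tN_t^{-1}q_{t,t+1}(x_t,\cdot)+\Xi,
$$
where $\Xi$ is centred and $\mathbb E\|\Xi\|^2\le A_t^2\alpha^6/N_t$. If $\|e_t\|\le1$, then $A_t\le2\alpha$. The conditional mean of $\|e_{t+1}\|^2$ is then at most
$$
(\|e_t\|+2\alpha^4/N_t)^2+4\alpha^8/N_t\le\|e_t\|^2+12\alpha^8/N_t.
$$
Stop when $\|e_t\|$ first exceeds $\beta$, and apply Markov's inequality. Without a reference, omit the terms with $i=0$. ∎

### B.2. Proof of Theorem 5

We may assume $\varepsilon\le1/C$ for a large $C$, since otherwise we can take $O_k=x_{W_k}$. Thus $2\alpha^4/N_t\le\gamma$ for all $t$.

**Construction.** Define $r_1=1$ and
$$
r_{t+1}(y)=\frac1{N_t}\sum_{i=1}^{N_t}q_{t,t+1}(X_t^i,y),
$$
which omits the reference particle. Call time $t$ *sound* if
$$
\eta_{t+1}(r_{t+1}<a)\le N_t^{-2}\tag{8}
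$$
and $r_{t+1}(x_{t+1})\ge a$.

Stage $k$ generates the particles $X_t^{1:N_t}$, and independent uniform variables $U_t$ on $[0,1]$, for $t\in I_k$. We say that the stage

- *ends well* if $t_k-1$ is sound and $\|r_{t_k}/\pi_{t_k}(r_{t_k})-1\|\le4\gamma$;
- is *clean* if, for every $t\in I_k$, time $t$ is sound, $r_t(X_t^i)\ge a$ for all $i\ge1$, and $U_t>4\alpha^4/N_t$.

The stage raises an *alarm* if it does not end well. It also raises an alarm if it is not clean and stage $k-1$ raised none. There is no alarm at stage $0$.

Let $O_k$ consist of the variables generated in stage $k$, the alarm indicator and, if there is an alarm, the segment $x_{W_k}$.

**Proof of (i).** Implement the backward step at time $t$, given $X'_{t+1}=y$, as follows. Select the reference if
$$
U_t\le\frac{q_{t,t+1}(x_t,y)}{q_{t,t+1}(x_t,y)+N_tr_{t+1}(y)}.
$$
Otherwise select $i\ge1$ with probability proportional to $q_{t,t+1}(X_t^i,y)$, using fresh randomness.

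Let $t\in I_k$. If one of the stages $k-1,k,k+1$ raised an alarm, then $x_t$ has been disclosed and the step can be carried out. Otherwise we call block $k$ *quiet*. In that case stage $k$ is clean, and so is stage $k+1$ if it exists. Hence $r_{t+1}(y)\ge a$ for every particle $y$ at time $t+1$, including the reference. The displayed ratio is then at most $4\alpha^4/N_t<U_t$. So the reference is not selected, and the step does not need $x_t$.

**Alarms are rare.** We claim that, for every history and every $x_{W_k}$,
$$
\mathbb P(\text{alarm at stage }k)\le C\varepsilon .\tag{9}
$$
Use the notation of B.1 with $s=t_{k-1}$. By Lemma 9, $\|e_t\|\le\gamma$ throughout $[t_{k-1},t_k]$, except with probability $C\varepsilon$.

Given the particles before time $t$, the variable $r_{t+1}(y)$ is an average of $N_t$ independent variables in $[0,\alpha^3]$ with mean $B_{t,t+1}z_t(y)$. If this mean is at least $2a$ for all $y$, Chernoff's bound gives $\mathbb P(r_{t+1}(y)<a)\le e^{-N_t/(16\alpha^4)}$ for each $y$. By Fubini's theorem and Markov's inequality, time $t$ is then unsound with conditional probability at most
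$$
(1+N_t^2)e^{-N_t/(16\alpha^4)}\le C/N_t.\tag{10}
$$

First consider the end of the stage, and let $t=t_k-1$. Whatever the history, $|v_{t_k}-1|\le\gamma$. By (7) and (10), time $t$ is sound except with probability $C\varepsilon$. Moreover,
$$
A_tr_{t_k}=u_{t_k}-A_tN_t^{-1}q_{t,t_k}(x_t,\cdot).
$$
If $\|e_t\|$ and $\|e_{t_k}\|$ are at most $\gamma$, this gives $\|A_tr_{t_k}-1\|\le3\gamma$, and therefore
$$
\|r_{t_k}/\pi_{t_k}(r_{t_k})-1\|\le\frac{3\gamma}{1-3\gamma}\le4\gamma.
$$
So the stage ends well except with probability $C\varepsilon$.

Now suppose that stage $k-1$ raised no alarm. If $k=1$, then $u_s=1$. Otherwise $u_s$ is a convex combination of $r_s/\pi_s(r_s)$ and $\psi_{s-1,s}(x_{s-1},\cdot)$, with weight at most $\alpha^2/N_{s-1}$ on the latter. In both cases $\|u_s-1\|\le5\gamma$, so (5) gives $v_{t+1}\ge3/4$ for every $t\in I_k$. By (7) and (10), all these times are sound except with probability $C\varepsilon$.

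If (8) holds at time $t-1$, the conditional probability that $r_t(X_t^i)<a$ for some $i\ge1$ is at most $\alpha N_tN_{t-1}^{-2}\le4\alpha/N_t$, by regularity. The condition on $U_t$ fails with probability at most $4\alpha^4/N_t$. Summing over $I_k$ proves (9).

**Proof of (ii).** Suppose that stage $k-1$ raised an alarm. Then the history contains every reference state needed to generate and test stage $k$. We define $Q_k$ to read those states from the history, and to use its input $w$ only in the disclosure. By (9), two inputs give laws within total variation $C\varepsilon$, and $\mathcal H^2$ is bounded by total variation.

Suppose instead that it raised no alarm. Fix two inputs, and let $z_t,\tilde z_t$ be the predictive densities they give with the same non-reference particles at time $t-1$. These coincide for $t=1$. For $t>1$, the reference has normalised weight at most $\alpha^4/N_{t-1}$, so
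$$
|z_t-\tilde z_t|\le2\alpha^5/N_{t-1},\qquad z_t\ge r_t/(2\alpha^2).
$$
If (8) holds at time $t-1$, it follows that
$$
\int(\sqrt{z_t}-\sqrt{\tilde z_t})^2d\eta_t\le\int_{r_t\ge a}\frac{(z_t-\tilde z_t)^2}{z_t}\,d\eta_t+\int_{r_t<a}|z_t-\tilde z_t|\,d\eta_t\le\frac C{N_{t-1}^2}.
$$
By subadditivity and regularity, the $N_t$-fold product laws have $\mathcal H^2\le C/N_t$.

Consider the modified stage that stops at the first failure of (8) and never reports an alarm. Condition (8) holds at time $t_{k-1}-1$ if $k>1$, because the previous stage ended well. Integrating the Hellinger affinity one step at a time shows that the modified laws for the two inputs have $\mathcal H^2\le C\varepsilon$. For each input, the modified and true stages agree unless there is an alarm. The triangle inequality for $\mathcal H$ and (9) complete the proof. ∎

## Appendix C. Entropy inequalities

The first lemma is known (Polyanskiy and Wu, 2017; Ordentlich and Polyanskiy, 2022). We include a short proof.

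**Lemma 10.** *If a Markov kernel $Q$ satisfies $\mathcal H^2(Q(w,\cdot),Q(\tilde w,\cdot))\le h$ for all $w,\tilde w$, then $D(\nu Q\|\mu Q)\le4h\,D(\nu\|\mu)$ for all $\mu,\nu$.*

*Proof.* By Cauchy–Schwarz, $(Qg(w)-Qg(\tilde w))^2\le4h(Qg^2(w)+Qg^2(\tilde w))$. Thus $\operatorname{var}_\mu(Qg)\le4h\operatorname{var}_{\mu Q}(g)$. By duality, $\chi^2(\nu Q\|\mu Q)\le4h\,\chi^2(\nu\|\mu)$ for all $\mu,\nu$, where $\chi^2$ denotes the chi-square divergence. Apply this inside the identity
$$
D(\nu\|\mu)=\int_0^1\chi^2\big(\nu\,\|\,(1-s)\nu+s\mu\big)\,\frac{ds}s.\qquad∎
$$

**Lemma 11.** *For the set $S$ of Corollary 6, $\mathbb E\,D(\nu_S\|\pi_S)\le12p\,D(\nu\|\pi)$.*

*Proof.* We may assume $D(\nu\|\pi)<\infty$. We begin with a form of the quasi-factorisation inequality of Cesi (2001).

Let a pair $(A,B)$ have a reference law $\mu$ whose density $\varphi$ with respect to $\mu_A\otimes\mu_B$ satisfies $|\varphi-1|\le1/3$. Let $\lambda$ be another law, with mutual information $I_\lambda$, and let $D(\cdot)$ compare $\lambda$ with $\mu$. The variational formula for entropy and Pinsker's inequality give
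$$
\begin{aligned}
D(A)+D(B)-D(A,B)&=\lambda(\log\varphi)-I_\lambda\le\log(\lambda_A\otimes\lambda_B)(\varphi)\\
&\le\iint(\varphi-1)\,d(\lambda_A-\mu_A)\,d(\lambda_B-\mu_B)\le\tfrac13\big(D(A)+D(B)\big).
\end{aligned}
$$
Therefore
$$
D(B)\le\tfrac12D(A)+\tfrac32D(B\mid A).\tag{11}
$$
The hypothesis holds for $(X_{t_{j-1}},X_{t_j})$ with the transition of $\pi$ and *any* first marginal, because then $|\varphi-1|\le2\gamma/(1-\gamma)\le1/3$.

Now compare $\nu$ with $\pi$. Put $d_0=D(X_1)$ and $d_k=D(X_{1:t_k}\mid X_{1:t_{k-1}})$, so that $\sum_kd_k=D(\nu\|\pi)$. For fixed $S$, the chain rule writes $D(X_S)$ as a sum over those $k$ with $t_k\in S$. The term for $k=0$ is $d_0$, and the others are
$$
D\big(X_{S\cap(t_{k-1},t_k]}\mid X_{S\cap[1,t_{k-1}]}\big).
$$

If $[t_{k-1},t_k]\subset S$, this term is at most $d_k$, by convexity and the Markov property of $\pi$. Otherwise $S\cap(t_{k-1},t_k]=\{t_k\}$. Let $H=X_{S\cap[1,t_{k-1}]}$, let $t_i$ be its last time index, and put $b_j=D(X_{t_j}\mid H)$. Then $b_i=0$. If $H$ is empty, start instead from $i=0$ and $b_0=d_0$. Applying (11) conditionally on $H$, and using convexity again, gives
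$$
b_j\le\tfrac12b_{j-1}+\tfrac32d_j\qquad(i<j\le k).
$$
In every case the $k$th term is at most $\frac32\sum_{j\le k}2^{j-k}d_j$. Since $\mathbb P(t_k\in S)\le4p$, summing over $k$ proves the lemma. ∎

## Appendix D. Spectral and total variation bounds

### D.1. Proof that $\rho\le C\varepsilon$

Let $X\sim\pi$ and $f=f(X)\in L^2(\pi)$. Write
$$
R(\mathcal A\mid\mathcal B)=\mathbb E\big(\mathbb E[f\mid\mathcal A,\mathcal B]-\mathbb E[f\mid\mathcal B]\big)^2,
$$
which obeys the chain rule. Put $\mathcal Z_k=Z_{1:t_k-1}$ and
$$
d_k=R(X_{1:t_k}\mid X_{1:t_{k-1}}),\qquad b_k=R(X_{t_k}\mid\mathcal Z_k),\qquad d_0=b_0=\operatorname{var}(\mathbb E[f\mid X_1]).
$$
Then $\sum_kd_k=\operatorname{var}(f)$.

Fix $k\ge1$. Let $g=\mathbb E[f\mid X_{t_{k-1}:t_k},\mathcal Z_{k-1}]$ and $g_1=\mathbb E[f\mid X_{t_{k-1}},\mathcal Z_{k-1}]$. By the Markov property, $g-g_1$ is a conditional expectation of $\mathbb E[f\mid X_{1:t_k}]-\mathbb E[f\mid X_{1:t_{k-1}}]$. So $\mathbb E(g-g_1)^2\le d_k$, and
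$$
\mathbb E\operatorname{var}(g\mid\mathcal Z_{k-1})\le b_{k-1}+d_k.\tag{12}
$$
Given $\mathcal Z_{k-1}$, the maximal correlation of $X_{t_{k-1}}$ and $X_{t_k}$ is at most $1/3$, by the bound on $\varphi$ following (11). Hence
$$
R(X_{t_k}\mid\mathcal Z_{k-1})\le\big(\tfrac13\sqrt{b_{k-1}}+\sqrt{d_k}\big)^2\le\tfrac12b_{k-1}+\tfrac32d_k.\tag{13}
$$

We claim that, both for $\mathcal B=\mathcal Z_{k-1}$ and for $\mathcal B=(\mathcal Z_{k-1},X_{t_k})$,
$$
R(\mathcal Z_k\mid\mathcal B)\le C\varepsilon(b_{k-1}+d_k).\tag{14}
$$
The particles in $I_k$ are conditionally independent of $f$ given $(X_{t_{k-1}:t_k},\mathcal Z_{k-1})$, so we may replace $f$ by $g$.

Let $\mathcal B_t=(\mathcal B,Z_{1:t-1})$ for $t\in[t_{k-1},t_k]$. Suppose that the law of $X_t$ given $\mathcal B_t$ has density at most $w$ with respect to $\zeta_t$. Consider the kernel that adds $N_t$ draws from $\zeta_t$ to $X_t$, and then reselects $X_t$ from $Z_t$. By Jensen's inequality applied to the sum of the selection weights, it dominates $N_t/(N_t+2w-1)$ times its invariant law, as in Andrieu et al. (2018). Its rate is thus at most $2w/N_t$. As in (1),
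$$
\operatorname{var}\big(\mathbb E[g\mid\mathcal B_{t+1}]\mid\mathcal B_t\big)\le\frac{2w}{N_t}\operatorname{var}(g\mid\mathcal B_t).\tag{15}
$$

For $\mathcal B=\mathcal Z_{k-1}$, Lemma 3 gives the density $h_t/\zeta_t(h_t)\le\alpha^2$. Summing (15) and using (12) proves (14).

For the other choice of $\mathcal B$, the density is $q_{t,t_k}(\cdot,X_{t_k})/B_{t,t_k}z_t(X_{t_k})$. Let $\tau$ be the first $t\in I_k$ at which the denominator is below $2a$, with $\tau=t_k$ if there is none. This is a stopping time for $(\mathcal B_t)$, and before it (15) holds with $w=2\alpha^4$. The martingale increments from $\tau$ onwards contribute at most
$$
\mathbb E\big[1_{\tau<t_k}\operatorname{var}(g\mid\mathcal B_\tau)\big]\le\mathbb E\big[1_{\tau<t_k}(g-\mathbb E[g\mid\mathcal B])^2\big].
$$
The squared factor is a function of $(X,\mathcal Z_{k-1})$. By Lemma 9 and (7), $\mathbb P(\tau<t_k\mid X,\mathcal Z_{k-1})\le C\varepsilon$. With (12), this proves (14).

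We may assume $C\varepsilon\le1/4$ in (14), because $\rho\le1$. The chain rule, (13) and (14) give
$$
b_k\le R(X_{t_k}\mid\mathcal Z_{k-1})+R(\mathcal Z_k\mid\mathcal Z_{k-1},X_{t_k})\le\tfrac34b_{k-1}+\tfrac74d_k.
$$
Thus $\sum_kb_k\le7\operatorname{var}(f)$, and
$$
\operatorname{var}(\mathbb E[f\mid Z_{1:T}])=\sum_kR(\mathcal Z_k\mid\mathcal Z_{k-1})\le8C\varepsilon\operatorname{var}(f).
$$
The result follows from (1). ∎

### D.2. Proof of Theorem 1(iii)

A fixed starting path has infinite relative entropy, so a preliminary step is needed. Choose $C_*$ so large that $C_*\kappa\le1/4$ has two consequences: $N_t\ge\alpha^3$ for all $t$, and each block is quiet with probability at least $3/4$ for every reference. This is possible by (9) and Lemma 4.

Run $n$ updates, and put $\beta=4^{-n}/(n|\mathbf N|)$. Let $\mathcal E$ be the event that

1. each block is quiet in at least one update;
2. every generated particle $X_t^i$, $i\ge1$, has $z_t(X_t^i)\ge\beta$;
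3. every backward step selects a particle whose normalised backward weight is at least $\beta$.

A union bound gives $\mathbb P(\mathcal E^c)\le T4^{-n}+3n|\mathbf N|\beta\le4T\,4^{-n}$.

Fix $t$, and let $\omega_j$ be the value of $q_{t,t+1}$ on the $j$th iterate. On $\mathcal E$,
$$
\omega_j\ge\beta\sum_{i=0}^{N_t}q_{t,t+1}(X_t^i,y),
$$
where $y$ is the state selected at time $t+1$ in update $j$. The sum is at least $\omega_{j-1}$ if $y$ is the reference, and at least $\alpha^{-2}\beta$ if $y$ is new. It is at least $aN_t\ge\alpha^{-2}\beta$ if the block containing $t$ is quiet. Starting from a quiet update, we obtain $\omega_n\ge\alpha^{-2}\beta^{n+1}$.

On $\mathcal E$, every coordinate of the $n$th iterate $X^{(n)}$ is a particle generated during the $n$ updates. There are at most $(n|\mathbf N|)^T$ ways to choose the labels of these particles. For each choice, their joint density with respect to $\bigotimes_t\eta_t$ is at most $\alpha^T$, since $z_t\le\alpha$. Therefore
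$$
\mathbb P(X^{(n)}\in\cdot\,,\ \mathcal E)\le\big(\alpha^3n|\mathbf N|\beta^{-n-1}\big)^T\pi\le\beta^{-(n+3)T}\pi .
$$

If $\mathbb P(\mathcal E)\ge1/2$, the law of $X^{(n)}$ given $\mathcal E$ has relative entropy at most $(n+4)T\log(1/\beta)$. Apply Theorem 1(ii) to $n$ further updates, and then Pinsker's inequality:
$$
\|P^{2n}(x,\cdot)-\pi\|_{\rm TV}\le4T\,4^{-n}+2^{-n}\sqrt{(n+4)T\log(4^nn|\mathbf N|)}.
$$
Since $T\le|\mathbf N|$, this is at most $\delta$ for $n=\lceil c_0\log(|\mathbf N|/\delta)\rceil$. ∎

## Appendix E. Proofs for Section 4

### E.1. Proof of Theorem 7

We use the following fact: normalising two nonnegative functions $u,v$ to have integral one leaves them at $L^1$ distance at most $2\|u-v\|_1/\|v\|_1$.

**One test.** Consider step $j$ of the pilot, and suppose that $j=0$ or $\Delta(s_{j-1},s_j)\le\gamma$. Put $s=s_j+1$ and $t=s_j+L-1$.

By Lemma 9 and (7), a filter in step 1 satisfies $\inf B_{s-1,s}z_{s-1}\ge2a$ with probability at least $1/2$, if $L_0$ is large. Since $z_s\ge\alpha^{-2}r_s$, each of $x,x'$ has a law that dominates $\eta_s/(4\alpha^3)$.

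The exact predictor at time $t$, started from $x$ at time $s$, has $\eta_t$-density proportional to $\psi_{s,t}(x,\cdot)$. Let $d(x,x')$ be the total variation distance between two such predictors. Normalising under $\eta_t$ and under $\pi_t$, respectively, gives
$$
d(x,x')\le2\Delta(s,t),\qquad\pi_t\big(|\psi_{s,t}(x,\cdot)-\psi_{s,t}(x',\cdot)|\big)\le4\alpha^2d(x,x').
$$
By (3) and the second inequality,
$$
\Delta(s-1,t+1)\le\alpha^4\iint|\psi_{s,t}-1|\,d\pi_s\,d\pi_t\le4\alpha^8(\eta_s\otimes\eta_s)(d)\le64\alpha^{14}\,\mathbb E\,d(x,x').
$$

A filter in step 2 has $v_t=\psi_{s,t}(x,\cdot)$, so its predictive law is within total variation $\alpha^2\|e_t\|$ of the exact one. By Lemma 9, we can choose $L_0$ so that the mismatch probability $\mathbb E\|\zeta-\zeta'\|_{\rm TV}$ is within $p_0/8$ of $\mathbb E\,d(x,x')$. This probability is then

- at least $7p_0/8$ if $\Delta(s_j,s_j+L)>\gamma$;
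- at most $3p_0/8$ if $\Delta(s_j+1,s_j+L-1)\le p_0/8$.

Given the earlier steps, the $n_0$ trials for a fixed $L$ are independent. Apply Hoeffding's inequality and a union bound over at most $T^2$ pairs $(j,L)$. With probability at least $0.9$, no test accepts in the first case or rejects in the second. We work on this event, on which $\Delta(s_j,s_{j+1})\le\gamma$ for every $j$, by induction.

**Cost.** Suppose $s_{j+1}-s_j>4$. Then some $L$ with $(s_{j+1}-s_j)/2\le L<s_{j+1}-s_j$ was rejected, so
$$
\Delta(s_j+1,s_j+L-1)>p_0/8\ge\gamma^{15}.
$$
By (4), this interval meets at most 16 memory blocks. Cauchy–Schwarz gives
$$
(s_{j+1}-s_j)^2\le c_0\sum_k|I_k\cap[s_j,s_{j+1})|^2,
$$
which is also true when $s_{j+1}-s_j\le4$. By Lemma 4, $\sum_j(s_{j+1}-s_j)^2\le c_0\sum_k\ell_k^2\le CV$. So the pilot costs at most $CV\log T$, and $|\mathbf N|\le CV$.

**Accuracy.** By the minimality of $t_k$, the block $I_k$ contains at most one of the points $s_j$. Hence $\varepsilon\le2/L_0$, and $C_*\kappa\le1/4$ for large $L_0$.

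By Theorem 1, the burn-in brings the chain within $1/20$ of stationarity. In stationarity, an average of $n$ iterates has variance at most $(1+\rho)/((1-\rho)n)\le2/n$. By Chebyshev's inequality, its error exceeds $\delta$ with probability at most $1/10$. The total failure probability is at most $0.1+0.05+0.1=1/4$. ∎

### E.2. Proof of Theorem 8

We use Le Cam's method, tilting the model along an additive functional of nearly maximal variance.

**Two tilts.** A function bounded by one is an average of functions with values $\pm1$, and variance is convex. So there are $\sigma_t:\mathsf X\to\{-1,1\}$ such that the centred sum $F=\sum_t(\sigma_t(X_t)-\pi_t(\sigma_t))$ has $\pi(F^2)\ge V/2$. Lemma 4 gives $\pi(F^4)\le CV^2$. By Hölder's inequality,
$$
b:=\pi(F_+)=\tfrac12\pi(|F|)\ge\sqrt V/C.
$$
Choose a rational $\theta\in[4\delta/b,5\delta/b]$. Since $\max_k\ell_k\le C\sqrt V$, taking $\delta\le1/C$ ensures that $\theta\max_k\ell_k\le1/4$ and $\delta\le1/12$.

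Let $\pi^\pm$ be the smoothing distributions with potentials $G_t(1\pm\theta\sigma_t)$. They are proportional to $e^{\pm\vartheta F}\pi$, where $\vartheta=\operatorname{artanh}\theta\ge\theta$. For $f=1\{F>0\}$, the inequality $e^x\ge1+x$ gives
$$
\pi^+(f)\ge\frac{\pi(f)+\vartheta b}{1+\vartheta b},\qquad\pi^-(f)\le\frac{\pi(f)}{1+\vartheta b}.
$$
Hence $\pi^+(f)-\pi^-(f)\ge3\delta$.

**The family.** Take $m$ such that $m(1/2\pm\theta)$ are integers. A member of sign $\pm$ has $\xi_t(x,i)=\Lambda_t(\sigma_t(x),i)$. Here each $\Lambda_t(\sigma,\cdot)\in\{1/2,3/2\}^m$ is a table with a fraction $1/2\pm\theta\sigma$ of entries equal to $3/2$. The table has average $1\pm\theta\sigma$, so the marginal smoothing law of the original path is exactly $\pi^\pm$.

**Proof of (ii).** For each sign, arrange the tables independently and uniformly at random. An algorithm as in (ii), stopped after $n$ evaluations, identifies the sign with probability at least $3/4$. The two laws of its transcript are therefore at total variation distance at least $1/2$.

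Each evaluation reveals at most one entry. Replacing the entries by independent variables with the same marginals changes each transcript law by at most $n^2/(m-n)$. With independent entries, each new evaluation contributes relative entropy at most
$$
2\theta\log\frac{1+2\theta}{1-2\theta}\le16\theta^2.
$$
The chain rule and Pinsker's inequality give
$$
\tfrac12\le\sqrt{8n\theta^2}+2n^2/(m-n).
$$
For $m$ large enough, this fails for every $n\le1/(128\theta^2)$. Thus $n>1/(128\theta^2)\ge V/(C\delta^2)$.

**Proof of (i).** Fix a sign. Let $\bar\eta_t$ and $\bar h_t$ be the predictors and the smoothing-to-predictor ratios of the tilted model. Define $\bar q_{s,t}$ like $q_{s,t}$, keeping the original $\eta_t$ but inserting the factors $1\pm\theta\sigma_u$. Then
$$
\bar h_s\propto\bar q_{s,T+1},\qquad\bar\eta_t(y)/\eta_t(y)\propto\eta_1(\bar q_{1,t}(\cdot,y)).
$$
The product of the inserted factors over any part of a block lies in $[1/2,2]$. So if $[s,t)$ lies within two consecutive blocks and $\Delta(s,t)\le\gamma$, then
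$$
\tfrac15\le\bar q_{s,t}(x,y)/h_s(x)\le5.\tag{16}
$$

For $s\in I_k$, apply (16) with $t=t_{k+1}$. It shows that $\bar h_s/h_s$ varies by a factor of at most 25. For $t\in(t_{k-1},t_k]$ with $k\ge2$, apply it with $s=t_{k-2}$. It shows the same for $\bar\eta_t/\eta_t$. For $t\le t_1$, that bound follows directly from the bound on the inserted factors. Consequently
$$
(25\alpha^2)^{-1}\le\bar h_t\le25\alpha^2,\qquad\bar\eta_t\ge\eta_t/25.
$$
The predictor of a refinement is $\bar\eta_t$ with a uniform label. Its smoothing-to-predictor ratio is $\bar h_t\,\xi_t/(1\pm\theta\sigma_t)$, and the last factor lies in $[2/5,2]$. So (A) holds with constant $100\alpha^2$.

By (16), the transition of $\pi^\pm$ across a memory block has Doeblin constant at least $1/25$. For an additive functional with terms bounded by one, the sums over blocks $j\le k$ therefore have covariance at most $\ell_j\ell_k(24/25)^{(k-j-1)_+}$. Its variance under $\pi^\pm$ is thus at most $c_0\sum_k\ell_k^2\le CV$.

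In the refinement, the labels are conditionally independent given the original path, and the law of each depends only on the state at the same time. They add at most $T\le V$ to this variance bound. ∎
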